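\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\sqd}{\mathsf{dev}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Permutation Moments for Diffusion Distance via Two Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weighill and Williams test for spatial clustering by counting the steps a Markov
chain needs to bring a distribution close to uniform. Their test rests on exact
formulas for the first two moments of the squared deviation from uniformity when
the data are randomly permuted. We give a short, self-contained proof of these
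formulas in full generality. Symmetry leaves one unknown coefficient in the first
moment and two in the second. We read these off from a centered point mass and a
difference of two point masses. No mixed moment of the permuted data is computed,
and no sum over a pattern of coinciding indices is evaluated. The same two vectors
also give the Cliff--Ord formula for Moran's $I$.
\end{abstract}

\section{Introduction}

One way to decide whether values on a map are clustered is to shuffle them among
the locations and ask whether the observed arrangement stands out. If the mean and
variance of a statistic under shuffling are known exactly, then its tail can be
bounded without simulation. Weighill and Williams~\cite{WW} do this for their
diffusion distance, the time taken by a distribution $f$ to come within a given
tolerance of uniformity under a transition matrix $P$.

The main theorem behind their test, \cite[Theorem 4.1]{WW}, gives the first two
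permutation moments of the squared deviation of $fP$ from uniformity. Its proof
\cite[Appendix B]{WW} expands the second moment as a sum over four indices. It
computes eight moments of the permuted entries, splits the sum into five classes
according to which indices agree, evaluates a matrix sum for each class, and
collects terms.

We avoid this expansion. The second moment is a symmetric quartic in the centered
data, so it is a linear combination of the sum of fourth powers and the square of
the sum of squares. The two coefficients do not depend on the data, and we may
find them from whichever data are easiest to shuffle. Shuffling a point mass just
picks a random location. Shuffling a difference of two point masses just picks a
random pair. These cases give two linear equations, whose solution is the theorem.

The whole proof consists of Lemma~\ref{lem:sym}, Proposition~\ref{prop:two}, and
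the substitution in Section~\ref{sec:moments}. It relies on no outside result.
Section~\ref{sec:tail} then recovers the tail bound for diffusion distance
\cite[Theorem 4.4]{WW}.

\subsection{Related work}

\paragraph{Permutation moments of quadratic statistics.}
Formulas of this kind have a long history. They were obtained by Box and
Watson~\cite{BW} for regression, Mantel~\cite{Mantel} for space--time clustering,
Cliff and Ord~\cite{CO} for Moran's $I$, and Kazi-Aoual et al.~\cite{KA} for the
RV coefficient. A particularly close result is that of Larson and
Owen~\cite[Lemmas 1 and 2]{LO}, which yields the moments in~\cite{WW} when applied
to the centered columns of $P$. Their formula contains the product of a $2\times5$
and a $5\times2$ matrix, the five indices being the same five classes as
in~\cite{WW}. Recently Mathewson~\cite[Proposition 4.3]{Mathewson}, working with
equally spaced data values, organized the class sums by M\"obius inversion on the
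partition lattice. Our proof needs neither the table of moments nor the table of
class sums.

\paragraph{Symmetric functions in sampling theory.}
The general strategy we use is old. Lemma~\ref{lem:sym} is a special case of the
classical fact that power sums generate the symmetric
polynomials~\cite[Chapter I]{Macdonald}. The idea of writing a sampling moment in
a basis of symmetric functions, and fixing the coefficients on very simple
populations, is taken from Tukey's work on polykays~\cite{TukeyA,TukeyB}. That
theory also offers another route to the theorem, by transfer from independent
samples in the manner of Irwin and Kendall~\cite{IK}. This route takes as input
the variance of a quadratic form in independent variables, together with explicit
unbiased estimators of the fourth cumulant and the squared variance. Each input
requires its own fourth-order computation, and we use none of them. Our
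contribution is the choice of test vectors in Proposition~\ref{prop:two}, for which
the only matrix computations left are to square a binomial and a trinomial and sum.

\paragraph{Invariance methods.}
Bavaud~\cite{Bavaud} uses invariance to compute moments under random rotations,
which is a different null model. Zhang~\cite[Theorem 6.9]{Zhang} shows that the
permutation covariance of a U-centered array is a multiple of a projection. To
apply this here, one would also have to split off the diagonal and row effects and
compute the norms of the pieces. We make no such decomposition.

\subsection{Limitations}

Only the proof is offered as new. We know of no earlier statement of
Proposition~\ref{prop:two}(b), but we cannot exclude that it occurs in the large
older literature on polykays. We do not revisit the deterministic bounds in
\cite[Section 3]{WW}, whose proofs are already short and are independent of the
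moment formulas.

\section{Preliminaries}

We follow the notation of~\cite{WW}. Elements of $\mathbb{R}^N$ are rows,
$e_1,\dots,e_N$ is the standard basis, and $\tau=(1/N,\dots,1/N)$. The letter $\pi$
always denotes a uniformly random permutation of $\{1,\dots,N\}$, and
$z_\pi=(z_{\pi(1)},\dots,z_{\pi(N)})$.

\subsection{Squared deviation and diffusion distance}

A transition matrix $P$ has $\tau$ as a stationary distribution exactly when it is
\emph{bistochastic}, meaning that its columns as well as its rows sum to $1$. For a
probability vector $f$ and $\epsilon>0$, the \emph{squared deviation} and the
\emph{$\ell_2$ diffusion distance to uniformity} are
\[
  \sqd(f)=\frac1N\|f-\tau\|_2^2,
  \qquad
  \diff^P_{2,\epsilon}(f\to\tau)=\min\{n\ge0:\|fP^n-\tau\|_2<\epsilon\},
\]
with $\min\emptyset=\infty$.

\subsection{Power sums}

Write $S_k(z)=\sum_i z_i^k$, and call $z$ \emph{centered} if $S_1(z)=0$. A
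\emph{form} is a homogeneous real polynomial on $\mathbb{R}^N$.

\begin{lemma}[Shape of a permutation average]\label{lem:sym}
Let $H$ be a form of degree $d$. On centered vectors, the function
$z\mapsto\E_\pi[H(z_\pi)]$ is a constant multiple of $S_2$ if $d=2$, and a linear
combination of $S_2^2$ and $S_4$ if $d=4$.
\end{lemma}

\begin{proof}
The average of a monomial with positive exponents $k_1,\dots,k_r$ is a constant
multiple of the sum $\sum z_{i_1}^{k_1}\cdots z_{i_r}^{k_r}$ over distinct indices
$i_1,\dots,i_r$. This sum differs from $S_{k_1}\cdots S_{k_r}$ by sums of the same
kind and degree with fewer indices. By induction on $r$, it is a linear combination
of products of power sums of total degree $d$. The products with no factor $S_1$
are $S_2$ when $d=2$, and $S_2^2$ and $S_4$ when $d=4$.
\end{proof}

\section{Permutation averages from two test vectors}

For $N\ge4$, put
\[
  m=N(N-1),\qquad c=N^2-3N+3,\qquad \mathcal{D}=(N-1)(N-2)(N-3).
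\]

\subsection{Exact formulas}

We find the coefficients in Lemma~\ref{lem:sym} by evaluating at the centered
vectors $e_1-\tau$ and $e_1-e_2$.

\begin{proposition}[Averages of quadratic and quartic forms]\label{prop:two}
Let $N\ge4$ and let $z\in\mathbb{R}^N$ be centered.
\begin{enumerate}
\item[(a)] If $H$ is a form of degree $2$, then
\[
  \E_\pi[H(z_\pi)]=\frac{S_2(z)}{N-1}\sum_i H(e_i-\tau).
\]
\item[(b)] If $H$ is a form of degree $4$, and we set
$X=N^3\sum_i H(e_i-\tau)$ and $Y=\sum_{i<j}H(e_i-e_j)$, then
\[
  \E_\pi[H(z_\pi)]=\frac{(cY-X)\,S_2(z)^2+(2X-mY)\,S_4(z)}{N\mathcal{D}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
A random permutation of $e_1-\tau$ is uniform on the $N$ vectors $e_i-\tau$, and
\[
  S_2(e_1-\tau)=\frac{N-1}{N}=\frac{m}{N^2},
  \qquad
  S_4(e_1-\tau)=\frac{(N-1)^4+(N-1)}{N^4}=\frac{mc}{N^4}.
\]
In degree $2$, this fixes the single constant in Lemma~\ref{lem:sym} and gives (a).

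In degree $4$, the lemma gives constants $a,b$ with
$m\,\E_\pi[H(z_\pi)]=aS_2(z)^2+bS_4(z)$ for all centered $z$. At $e_1-\tau$ the
expectation is $X/N^4$. A random permutation of $e_1-e_2$ is uniform on the $m$
vectors $\pm(e_i-e_j)$ with $i<j$, so there the expectation is $2Y/m$, while
$S_2=S_4=2$. The two evaluations read
\[
  ma+cb=X,\qquad 2a+b=Y.
\]
Hence $(2c-m)a=cY-X$ and $(2c-m)b=2X-mY$. Since $2c-m=(N-2)(N-3)$, we have
$m(2c-m)=N\mathcal{D}\neq0$, and (b) follows.
\end{proof}

\subsection{Connection to Moran's \texorpdfstring{$I$}{I}}

This subsection is not needed later. The classical moments of Moran's $I$ assume
weights with zero diagonal, which is why a separate calculation is made
in~\cite{WW} (see Remark 4.3 there). Proposition~\ref{prop:two} covers both
settings. Let $W=[w_{ij}]$ be a nonzero, nonnegative matrix with zero diagonal,
and set
\[
  r_i=\sum_j(w_{ij}+w_{ji}),\qquad s_0=\sum_{i,j}w_{ij},\qquad
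  s_1=\sum_{i<j}(w_{ij}+w_{ji})^2,\qquad s_2=\sum_i r_i^2.
\]
For centered $z\ne0$, Moran's statistic is $I(z)=Nh(z)/(s_0S_2(z))$, where
$h(z)=zWz^\top$. We have
\[
  h(e_i-\tau)=\frac{s_0}{N^2}-\frac{r_i}{N},\qquad h(e_i-e_j)=-(w_{ij}+w_{ji}).
\]
As $\sum_i r_i=2s_0$, part (a) gives $\E_\pi[I(z_\pi)]=-1/(N-1)$. For $H=h^2$ we
get $X=Ns_2-3s_0^2$ and $Y=s_1$. With $b_2=NS_4(z)/S_2(z)^2$, part (b) is then the
formula of Cliff and Ord~\cite{CO}:
\[
  \E_\pi[I(z_\pi)^2]
  =\frac{N(cs_1-Ns_2+3s_0^2)-b_2(ms_1-2Ns_2+6s_0^2)}{\mathcal{D}\,s_0^2}.
\]

\section{Inference under the permutation null}

\subsection{Moments of the squared deviation}\label{sec:moments}

We now prove the main theorem, with the hypotheses and conclusions it has
in~\cite{WW}.

\begin{theorem}[{Permutation moments \cite[Theorem 4.1]{WW}}]\label{thm:main}
Let $N\ge4$, let $P$ be a bistochastic $N\times N$ transition matrix, and let $f$
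be a probability vector. Put $Z=f-\tau$ and $M=PP^\top$, and abbreviate
\[
  T=\tr(M),\qquad U=\tr(M)^2+2\,\tr(M^2),\qquad \Delta=\sum_i M_{ii}^2.
\]
Then
\begin{align}
  \E_\pi[\sqd(f_\pi P)]&=\sqd(f)\,\frac{T-1}{N-1},\label{eq:first}\\
  \E_\pi[\sqd(f_\pi P)^2]
  &=\frac{\sqd(f)^2}{N\mathcal{D}}
    \Bigl[(N^2-3N+3)U-N^2-2(N^2-6N+6)T-3N(N-1)\Delta\Bigr]\notag\\
  &\quad+\frac{S_4(Z)}{N^2\mathcal{D}}
    \Bigl[-(N-1)U+2N-4T+N(N+1)\Delta\Bigr].\label{eq:second}
\end{align}
The variance of $\sqd(f_\pi P)$ is \eqref{eq:second} minus the square of
\eqref{eq:first}.
\end{theorem}

\begin{proof}
Let $q(z)=zMz^\top=\|zP\|_2^2$. Since $\tau P=\tau$, we have
$\sqd(f_\pi P)=q(Z_\pi)/N$. The vector $Z$ is centered, with $S_2(Z)=N\sqd(f)$.
The matrix $M$ is symmetric and its rows sum to $1$, so
\[
  q(e_i-\tau)=M_{ii}-\frac1N,\qquad q(e_i-e_j)=M_{ii}+M_{jj}-2M_{ij}.
\]
Proposition~\ref{prop:two}(a) with $H=q$ gives \eqref{eq:first}. For $H=q^2$,
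\begin{align*}
  X&=N^3\sum_i\Bigl(M_{ii}-\frac1N\Bigr)^2=N^3\Delta-2N^2T+N^2,\\
  Y&=\frac12\sum_{i,j}(M_{ii}+M_{jj}-2M_{ij})^2
    =(N\Delta+T^2)-4T+2\,\tr(M^2)=N\Delta-4T+U.
\end{align*}
In $Y$ we may sum over all $i,j$ because the terms with $i=j$ vanish, and the cross
term $-4T$ comes from the row sums of $M$. Therefore
\begin{align*}
  cY-X&=cU-N^2-2(N^2-6N+6)T-3N(N-1)\Delta,\\
  2X-mY&=N\bigl[-(N-1)U+2N-4T+N(N+1)\Delta\bigr].
\end{align*}
Proposition~\ref{prop:two}(b), divided by $N^2$, is now \eqref{eq:second}.
\end{proof}

\subsection{The tail of diffusion distance}\label{sec:tail}

For completeness we include the passage from moments to a tail bound. The argument
is that of~\cite{WW}. The statement there assumes that $P$ is normal, but the
argument does not need this. It uses Cantelli's inequality: if a real random
variable $\xi$ has finite variance $v$, then
$\mathbb{P}(\xi-\E\xi\ge t)\le v/(v+t^2)$ for every $t>0$.

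\begin{theorem}[{Tail bound \cite[Theorem 4.4]{WW}}]
Let $N$, $P$ and $f$ be as in Theorem~\ref{thm:main}, let $n\ge0$ be an integer,
and let $\epsilon>0$. The mean $E_n$ and variance $V_n$ of $\sqd(f_\pi P^n)$ are
given by Theorem~\ref{thm:main} with $P^n$ in place of $P$. If
$\rho_n(\epsilon):=\epsilon^2-NE_n$ is positive, then
\[
  \mathbb{P}_\pi\bigl(\diff^P_{2,\epsilon}(f_\pi\to\tau)>n\bigr)
  \le\frac{N^2V_n}{N^2V_n+\rho_n(\epsilon)^2}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} applies because $P^n$ is bistochastic. The variable
$\xi=\|f_\pi P^n-\tau\|_2^2$ has mean $NE_n$ and variance $N^2V_n$. If the
diffusion distance exceeds $n$, then $\xi\ge\epsilon^2$ by definition. Apply
Cantelli's inequality with $t=\rho_n(\epsilon)$.
\end{proof}

\end{document}
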